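# The Computational Price of Robustness in the Random Coefficient Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how hard it is to compute the robust random coefficient logit of Melo, Müller and Schlotter (2023), in which the coefficient distribution ranges over a Kullback-Leibler ball of radius $\rho$. The number of coefficients is part of the input. Suppose that they are nominally independent with density proportional to $\exp(-|x|^q/q)$, for a rational $q\ge1$. We obtain three results. First, for $q>2$, evaluating the surplus and inverting demand to inverse-polynomial accuracy are NP-hard at every fixed rational radius. Second, for $q>1$, a sampling algorithm solves both problems to accuracy $\epsilon$ in time $\exp((\rho/\epsilon)^{\tau}\operatorname{polylog}N)$, where $N$ is the instance size and $\tau=\max\{0,1-2/q\}$. For $q>2$ and $\rho$ part of the input, no smaller exponent is possible under the randomized Exponential Time Hypothesis. Third, the surplus is NP-hard again at $q=1$. Within this family, the surplus is therefore computable in quasi-polynomial time exactly when $1<q\le2$, unless NP has randomized quasi-polynomial algorithms.

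## 1 Introduction

The random coefficient logit of Berry, Levinsohn and Pakes (1995) owes much of its popularity to simulation. Its surplus and market shares are averages over the coefficient distribution. Polynomially many draws approximate them, however many coefficients there are (Train, 2009).

Melo, Müller and Schlotter (2023), henceforth MMS, allow that distribution to be misspecified. Their distributionally robust random utility model (DRO-RUM) maximizes the surplus over a divergence ball around a nominal distribution, and they show that demand inversion remains a finite-dimensional convex program. Their Section 4.2 applies this to the random coefficient logit with the Kullback-Leibler divergence. They describe the resulting program as "fairly tractable" and suggest standard stochastic programming methods.

We ask how far this can be turned into a guarantee. The program is convex, but its objective contains a high moment of a sum of exponentials. We show that the cost of evaluating it is governed by the tails of the nominal coefficients, and that tails lighter than normal make the problem hard.

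### 1.1 Contributions

Throughout, the nominal coefficients are i.i.d. and satisfy a mild computability assumption. The instance size $N$ bounds the dimensions, the magnitudes of the data and $1/\epsilon$.

Our first contribution is a lower bound. It applies to every nondegenerate law with $\mathbb E\exp(c|\xi|^q)<\infty$ for some $c>0$ and $q>2$. Under the randomized Exponential Time Hypothesis (ETH), neither the surplus nor the value of the inversion program can be computed in time $\exp((\rho/\epsilon)^\alpha N^{o(1)})$ with $\alpha<1-2/q$. Both remain NP-hard at any fixed rational $\rho>0$, as do the choice probabilities and the recovered mean utilities. This covers uniform, triangular and truncated normal coefficients.

Our second contribution is an algorithm that attains the exponent $1-2/q$ under a regularity condition on the tails. For $1<q\le2$, which includes the normal law, it runs in quasi-polynomial time.

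Our third contribution shows that hardness returns for Laplace coefficients. The table collects the results for the surplus.

| Nominal law | Complexity at a fixed $\rho>0$ | Exponent of $\rho/\epsilon$ in the log running time |
|---|---|---|
| Laplace ($q=1$) | NP-hard | not determined |
| Tail exponent $1<q\le2$ | time $N^{O(\log N)}$ | $0$ |
| Tail exponent $2<q<\infty$ | NP-hard | $1-2/q$, optimal under ETH when $\rho$ is an input |
| Bounded ($q=\infty$) | NP-hard | $1$, optimal under ETH even at fixed $\rho$ |

### 1.2 Related literature

The closest work is MMS, which establishes the duality but gives no running times. Christensen and Connault (2023) use related dual programs for sensitivity analysis. Li (2026) studies how many nominal draws sample average approximation needs over divergence balls. Our lower bounds concern a fully specified model and apply to all algorithms.

A second strand concerns maximizing a convex quadratic over an $\ell_q$ ball. This is an eigenvalue problem for $q=2$ and is hard to approximate for $q>2$ (Guruswami et al., 2016), which is the source of the threshold at $2$. Like Bhaskara and Vijayaraghavan (2011), we reduce from Max-Cut by forcing coordinates towards two values. The additional work here is to obtain the exact exponent, for general laws, and to pass to a fixed radius. The Laplace case uses the theorem of Motzkin and Straus (1965).

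Finally, our sampler is a sequential scheme of the type introduced by Rosenbluth and Rosenbluth (1955). Its analysis compares a partition function with its mean-field value, in the spirit of Chatterjee and Dembo (2016). It uses a scaling inequality for Bregman divergences similar to that of Hanzely, Richtárik and Xiao (2021). With normal coefficients, the relevant moment is an integral of a power of a Gaussian mixture. Lee et al. (2019) and Luo, Musco and Widdershoven (2023) find the mode of such a mixture in quasi-polynomial time at constant accuracy.

Section 2 describes the model. Section 3 proves the lower bounds, Section 4 gives the algorithm, and Section 5 concludes.

**Notation.** $D(G\|F)$ is the Kullback-Leibler divergence, and $\operatorname{Ent}(P)=-\sum_jP_j\log P_j$. We write $\bar q=q/(q-1)$. The relation $A\asymp B$ means that $A/B$ lies between two positive constants. Constants may depend on the nominal law and on parameters declared fixed, but not on the instance.

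## 2 The robust random coefficient model

There are $n=J+1\ge2$ alternatives. Alternative $j$ has utility $u_j+\langle z_j,\xi\rangle$ plus an independent Gumbel shock. Here $z_j\in\mathbb R^k$ is row $j$ of a matrix $Z$, and $\xi$ is the vector of random coefficients. The outside option has $z_0=0$, and $u\in\mathcal U=\{u:u_0=0\}$. We normalize the Gumbel scale to one. The nominal distribution of $\xi$ is $F=\nu^{\otimes k}$. Put

$$H(u,\xi)=\log\sum_j e^{u_j+\langle z_j,\xi\rangle},\qquad M(u,\theta)=\mathbb E_F\,e^{\theta H(u,\xi)}.$$

The robust surplus, and the value of the inversion program for observed shares $p$, are

$$W(u)=\sup_{D(G\|F)\le\rho}\mathbb E_GH(u,\xi),\qquad V(p)=\inf_{u\in\mathcal U}\{W(u)-\langle p,u\rangle\}.\tag{1}$$

Let $\psi(t)=\log\int e^{tx}\nu(dx)$ and $\Psi(b)=\sum_i\psi(b_i)$. The tilted law $\nu_t(dx)=e^{tx-\psi(t)}\nu(dx)$ has mean $\psi'(t)$, variance $\psi''(t)$, and divergence $t\psi'(t)-\psi(t)$ from $\nu$.

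**Assumption 1.** The law $\nu$ is nondegenerate with mean zero, and $\psi$ is finite on $\mathbb R$. In time polynomial in $|t|$, $1/\delta$ and the length of $t$, one can evaluate $\psi(t)$ within $\delta$, and can produce a number that is within $\delta$ of an exact draw from $\nu_t$ with probability $1-\delta$.

We use the Gibbs variational formulas, valid for $\varphi$ bounded below:

$$\log\mathbb E_Fe^{\varphi}=\sup_{G:\,D(G\|F)<\infty}\{\mathbb E_G\varphi-D(G\|F)\},\qquad \log\sum_je^{y_j}=\max_P\{\langle P,y\rangle+\operatorname{Ent}(P)\}.\tag{2}$$

Under Assumption 1, Kullback-Leibler duality (Ahmadi-Javid, 2012; MMS, Example 1) gives

$$W(u)=\inf_{\lambda>0}\Phi_\lambda(u),\qquad \Phi_\lambda(u)=\lambda\rho+\lambda\log M(u,1/\lambda).\tag{3}$$

The inequality $W\le\Phi_\lambda$ follows from (2) for any $\nu$. Substituting (3) into (1) gives the program of MMS, Section 4.2, once the power $1/\lambda$ omitted from their display is restored.

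### 2.1 Tail exponents

**Definition 1.** The law $\nu$ has *tail exponent* $q\in(1,\infty)$ if $\psi''(t)\asymp(1+|t|)^{\bar q-2}$ on $\mathbb R$. It has tail exponent $\infty$ if its support is bounded.

**Example 1.** The density proportional to $\exp(-|x|^q/q)$, with $q>1$, has tail exponent $q$. To see this, take $t\ge1$, put $L=t^{\bar q}$, and substitute $x=t^{\bar q-1}(1+y/\sqrt L)$. Under $\nu_t$, the density of $y$ is proportional to $\exp(-Lg(y/\sqrt L))$, where $g(y)=(|1+y|^q-1)/q-y$.

The function $g$ is convex and asymptotic to $(q-1)y^2/2$ at zero. Hence $Lg(y/\sqrt L)\ge c\min\{y^2,|y|\}$, and dominated convergence gives $\psi''(t)\sim t^{\bar q-2}/(q-1)$. Symmetry, continuity and positivity of $\psi''$ give the claim. For rational $q$, Assumption 1 holds by one-dimensional quadrature.

The lower bounds need only the weaker condition

$$\psi(t)\le C(1+|t|^{\bar q})\quad\text{for all }t.\tag{4}$$

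By Young's inequality, (4) holds whenever $\int\exp(c|x|^q)\,d\nu<\infty$ for some $c>0$. A bounded law satisfies it for every finite $q>1$.

### 2.2 The computational problems

The law $\nu$ is fixed. An instance consists of $Z$, $\rho$, an accuracy $\epsilon\le\rho$, and either $u$ or $p$. It has *size at most $N$* if:

- all data are rationals of at most $N$ bits;
- $n$, $k$, $\rho$, $1/\epsilon$, the numbers $1/p_j$, and the absolute values of the entries of $u$ and $Z$ are at most $N$.

To *compute* $W(u)$ or $V(p)$ means to return it within $\epsilon$ with probability at least $2/3$. We write $R=\rho/\epsilon$. All our reductions produce instances with polynomially bounded $N$.

ETH denotes the randomized hypothesis: for some $c>0$, no bounded-error algorithm decides 3SAT on $v$ variables in time $O(2^{cv})$. By the sparsification lemma (Impagliazzo, Paturi and Zane, 2001), it excludes time $\exp(\ell^{1-\delta})$ on formulas with $\ell$ clauses.

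The next fact is the quasi-linear PCP theorem of Dinur (2007), followed by the local reductions of Papadimitriou and Yannakakis (1991).

**Fact 1.** There are $\gamma>0$ and a polynomial-time map from 3SAT formulas with $\ell$ clauses to loopless multigraphs with $m\le\ell\operatorname{polylog}\ell$ edges and integers $K\le m$, with the following property. The maximum cut is at least $K$ if the formula is satisfiable, and at most $K-\gamma m$ otherwise.

## 3 Lower bounds

The reductions share an intermediate object.

**Definition 2.** A *test* is a tuple $(Z,\theta,\rho_0,c,\eta)$ with $\theta$ a positive integer and $\rho_0,\eta>0$. The matrix $Z$ need not have a zero row. The test is *high with shares $P$* if some $G_1$ with $D(G_1\|F)\le\rho_0$ satisfies

$$\mathbb E_{G_1}H(u,\xi)\ge c+\eta+\rho_0/\theta+\langle P,u\rangle\quad\text{for all }u\in\mathbb R^n.$$

It is *low* if $\theta^{-1}\log M(0,\theta)\le c-\eta$.

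### 3.1 The exponent $1-2/q$

**Lemma 1.** *Let Assumption 1 and (4) hold with $q>2$, and fix a rational $s>1/(q-2)$. From a multigraph as in Fact 1, with $m$ large, one can build in polynomial time a test with $z_0=0$, entries of $Z$ in $[-1,1]$, and*

$$n=6m+1,\qquad k=O(m),\qquad \rho_0\asymp m,\qquad \eta\asymp m^{-2s},\qquad \theta\asymp m^{1+2s}.$$

*The test is high with uniform shares if the maximum cut is at least $K$. It is low if the maximum cut is at most $K-\gamma m$.*

*Proof.* **Step 1: a double well.** The difference of two independent coefficients has cumulant generating function $\chi(t)=\psi(t)+\psi(-t)$. Its convex conjugate $I$ is even and nonnegative. By (4),

$$x^2+|x|^q\le C_0(1+I(x)).\tag{5}$$

Hence $v(\beta)=\max_x\{\beta x^2-I(x)\}$ is finite and convex. It is positive for large $\beta$, because $\nu$ is nondegenerate. Fix $\beta>0$ at which $v$ is positive and differentiable, and let $a>0$ be a maximizer. Then $v'(\beta)=a^2$, so as $t\downarrow0$,

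$$\sup_x\{\beta x^2+t(x^2-a^2)_+-I(x)\}=\max\{v(\beta),\,v(\beta+t)-ta^2\}=\beta a^2-I(a)+o(t).\tag{6}$$

Moreover, $I(x)\ge I(a)+\beta(x^2-a^2)\ge I(a)+2\beta a(x-a)$, so $a=\chi'(2\beta a)$. Tilting a difference by $\pm2\beta a$ therefore gives it mean $\pm a$ at divergence $I(a)$.

**Step 2: the construction.** A rational constant $g\in(0,1/2]$ and an integer constant $r$ are chosen below. Delete isolated vertices. Give each vertex $i$, of degree $d_i$, its own $rd_i$ pairs of coefficients, and let $x_i$ be the average of their differences.

Put $\sigma=1/\lceil n^s\rceil$. For each edge $\{i,i'\}$ create six alternatives, whose indices $y_j=\langle z_j,\xi\rangle$ are

$$\pm\sigma x_i,\qquad\pm\sigma x_{i'},\qquad\pm\sigma g(x_i-x_{i'}).$$

Add the outside option, and define

$$Q(x)=\sum_id_ix_i^2+g^2\sum_{\{i,i'\}}(x_i-x_{i'})^2,\qquad \mathcal I(x)=\sum_id_iI(x_i),$$

$$Q_1=2ma^2+4g^2a^2K,\qquad \Delta=\gamma g^2a^2.$$

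Then $\sum_jy_j=0$ and $\sum_jy_j^2=2\sigma^2Q(x)$.

**Step 3: the maximum cut is at most $K-\gamma m$.** Let $\tilde x$ be $x$ clipped to $[-a,a]$. Expanding the square gives

$$(x_i-x_{i'})^2\le(\tilde x_i-\tilde x_{i'})^2+2(x_i^2-a^2)_++2(x_{i'}^2-a^2)_+.$$

A convex function on a cube is maximized at a vertex, so $\sum(\tilde x_i-\tilde x_{i'})^2\le4a^2(K-\gamma m)$. Apply (6) to each coordinate with $t=2\beta g^2$. The resulting error in $Q$ is $m\cdot o(g^2)$, and we fix $g$ so that it is at most $\Delta m$. Thus, for all $x$,

$$Q(x)\le Q_1-3\Delta m+\beta^{-1}\big(\mathcal I(x)-2mI(a)\big).\tag{7}$$

Since the inside alternatives come in opposite pairs,

$$H(0,\xi)-\log n=\log\Big(1+\sum_j\frac{\cosh y_j-1}{n}\Big)\le\sum_j\log\Big(1+\frac{\cosh y_j-1}{n}\Big).$$

For any $\delta'>0$, each term on the right is at most $(1+\delta')y_j^2/(2n)+C_{\delta'}|y_j|^q$. This follows from Taylor's formula for small $|y_j|$, and from $\log\cosh y\le|y|$ otherwise. Also $\sum_j|y_j|^q\le4\sigma^q\sum_id_i|x_i|^q$, and $n\sigma^{q-2}\to0$ by the choice of $s$. By (5), for any fixed $\delta\in(0,1)$ and all large $m$,

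$$H(0,\xi)\le\log n+\frac{\sigma^2}{n}\Big[Q(x)+\delta\big(2m+\mathcal I(x)\big)\Big].\tag{8}$$

Chernoff's bound gives $\mathbb P_F(rd_iI(x_i)\ge t)\le2e^{-t}$, so $\mathbb E_Fe^{(1-\delta)rd_iI(x_i)}\le2/\delta$. There are at most $2m$ vertices. By independence and (2), every $G$ with $D=D(G\|F)<\infty$ satisfies

$$(1-\delta)\,r\,\mathbb E_G\mathcal I(x)\le D+2m\log(2/\delta).\tag{9}$$

Take rationals $\mu\ge(\beta^{-1}+\delta)/(1-\delta)$ and $\iota>I(a)$, and put $\rho_0=2mr\iota$. Combining (7), (8) and (9),

$$\frac{n}{\sigma^2}\big(\mathbb E_GH(0,\xi)-\log n\big)\le Q_1-3\Delta m+2m\Big[\mu\iota-\frac{I(a)}{\beta}+\delta+\frac{\mu\log(2/\delta)}{r}\Big]+\frac{\mu(D-\rho_0)}{r}.$$

Choose $\delta$ small, then $\mu$ and $\iota$ close to $\beta^{-1}$ and $I(a)$, and finally $r$ large with $r/\mu$ an integer. These constants can be chosen so that the bracket is at most $\Delta/2$. Set $\theta=rn/(\mu\sigma^2)$, which is an integer. Then (2) yields

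$$\theta^{-1}\log M(0,\theta)\le\log n+\frac{\sigma^2}{n}(Q_1-2\Delta m)-\frac{\rho_0}{\theta}.\tag{10}$$

**Step 4: some cut has at least $K$ edges.** Let $x^\circ$, with entries $\pm a$, encode the cut. Let $y^\circ$ be the corresponding indices, so that $|y_j^\circ|\le a\sigma$ and $Q(x^\circ)\ge Q_1$. Step 1 provides product laws $G_\pm$ under which $x$ has mean $\pm x^\circ$, each at divergence $2mrI(a)\le\rho_0$. By convexity, their equal mixture $G_1$ has divergence at most $\rho_0$.

Apply Jensen's inequality, and then (2) with $P_j^\pm=(1\pm y_j^\circ)/n$:

$$\mathbb E_{G_\pm}H(u,\xi)\ge\sum_jP_j^\pm\big(u_j\pm y_j^\circ-\log P_j^\pm\big).$$

Average the two inequalities and use $(1+y)\log(1+y)+(1-y)\log(1-y)=y^2+O(y^4)$. This gives, uniformly in $u$,

$$\mathbb E_{G_1}H(u,\xi)\ge\frac1n\sum_ju_j+\log n+\frac{\sigma^2}{n}Q_1-O(\sigma^4).\tag{11}$$

Let $c$ be a rational within $\Delta\sigma^2/100$ of $\log n+(\sigma^2/n)(Q_1-\Delta m)-\rho_0/\theta$. Fixed rational approximations of the constants suffice to compute it. Let $\eta/\sigma^2$ be a fixed rational in $(0,\Delta/10]$. Since $m/n\ge1/7$, inequalities (10) and (11) prove the lemma. ∎

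**Theorem 1.** *Let Assumption 1 and (4) hold with $q>2$, and let $0\le\alpha<1-2/q$. Under ETH, neither $W(u)$ nor $V(p)$ can be computed in time $\exp(R^\alpha N^{o(1)})$. This holds even for $u=0$ and uniform $p$.*

*Proof.* As $s\downarrow1/(q-2)$, we have $1+2s\to q/(q-2)$. Fix $s$ with $\alpha(1+2s)<1$, and apply Lemma 1 with $\rho=\rho_0$ and $\epsilon=\eta/2$.

A high test gives $W(0)\ge V(p)\ge c+\rho_0/\theta+\eta$. By (3), a low test gives $V(p)\le W(0)\le c+\rho_0/\theta-\eta$. Here $N=m^{O(1)}$ and $R=O(m^{1+2s})$. The supposed algorithm would decide 3SAT in time $\exp(\ell^{\alpha(1+2s)+o(1)})$, contrary to ETH. ∎

The exponent comes from the requirement $n\sigma^{q-2}\to0$. That requirement stops the maximizing distribution from spending its divergence budget on a few very large coefficients, and so forces it to choose a cut.

### 3.2 A fixed radius

Theorem 1 uses a growing radius. We now show that a small group of consumers can carry the same hard problem inside a fixed ball.

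Fix a rational $\rho>0$. Given a test, treat its $n$ alternatives as inside goods and add a new outside option. Add $L=\theta\lceil\log_2\theta\rceil^2$ coefficients $\xi'_l$, each with characteristic $1/(2\theta)$ for every inside good. Choose a rational $\hat c$ and an integer $\hat D$ with

$$\big|\hat c-c-L\psi(\tfrac12)/\theta\big|\le\eta/4,\qquad 0\le\hat D-\rho_0-L\big(\tfrac12\psi'(\tfrac12)-\psi(\tfrac12)\big)\le2.$$

Let $u^\circ$ give every inside good the mean utility $-\hat c$. Put $w=\rho/\hat D$, and denote the robust surplus of the enlarged model by $\hat W$.

**Lemma 2.** *Let $\nu$ be nondegenerate with mean zero and $\psi$ finite on $(-1,1)$. Consider a family of tests with $\theta\to\infty$, $\rho_0\le\theta^{O(1)}$ and $\theta\eta/\log\theta\to\infty$. For large $\theta$:*

*(i) if the test is high with shares $P$, then $\hat W(u)\ge\rho/\theta+w\eta/2+w\langle P,u-u^\circ\rangle$ for all inside utilities $u$;*

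*(ii) if the test is low, then $\hat W(u^\circ)\le\rho/\theta+w\eta/4$.*

*Proof.* (i) The law $G_2=G_1\otimes\nu_{1/2}^{\otimes L}$ has divergence at most $\hat D$. Dropping the outside option, the expected log-sum under $G_2$ is at least

$$c+\eta+\frac{\rho_0}{\theta}+\langle P,u\rangle+\frac{L\psi'(1/2)}{2\theta}\ \ge\ \frac{\hat D}{\theta}+\frac\eta2+\langle P,u-u^\circ\rangle,$$

where we used $2/\theta\le\eta/4$. For large $\theta$ we have $w\le1/2$. Mix $G_2$, with weight $w$, into the nominal law. The mixture has divergence at most $w\hat D=\rho$. The log-sum is nonnegative, so (i) follows.

(ii) At $u^\circ$ the log-sum is $\log(1+e^h)$, where $h=H(0,\xi)+\sum_l\xi'_l/(2\theta)-\hat c$. For $0\le t\le\theta$, Jensen's inequality gives $M(0,t)\le M(0,\theta)^{t/\theta}$. Hence

$$\log\mathbb E\,e^{th}\le-\frac{t\eta}2-L\Big[\frac t\theta\psi\big(\tfrac12\big)-\psi\Big(\frac t{2\theta}\Big)\Big]\le-\frac{t\eta}2-c'\min\{t,\theta-t\}\log^2\theta.$$

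Here $c'>0$ because $\psi(0)=0$ and $\psi''$ is bounded away from zero on $[0,1/2]$.

Expand $(1+e^h)^\theta$ and use $\binom\theta t\le\theta^{\min\{t,\theta-t\}}$. The terms with $0<t<\theta$ have total expectation $\theta^{-\omega(1)}$. The term $t=\theta$ has expectation at most $e^{-\theta\eta/2}=\theta^{-\omega(1)}$. Taking $\lambda=1/\theta$ in the inequality $W\le\Phi_\lambda$ gives $\hat W(u^\circ)\le\rho/\theta+\theta^{-\omega(1)}$. Since $w\eta\ge\theta^{-O(1)}$, (ii) follows. ∎

**Theorem 2.** *Let Assumption 1 and (4) hold with $q>2$, and fix a rational $\rho>0$. Computing $W(u)$ and computing $V(p)$ are NP-hard. Under ETH, neither is possible in time $\exp(\epsilon^{-\alpha}N^{o(1)})$ for $0\le\alpha<(q-2)/(q+2)$.*

*Proof.* Apply Lemma 2 to the tests of Lemma 1, and let $p=(1-w,wP)$ with $P$ uniform. Consider the two numbers $\hat W(u^\circ)$ and $\hat V(p)+\langle p,u^\circ\rangle$ in the enlarged model. Both are at least $\rho/\theta+w\eta/2$ for a high test. Both are at most $\rho/\theta+w\eta/4$ for a low test.

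Accuracy $\epsilon=w\eta/10$ separates these cases, and $1/\epsilon=O(m^{1+4s}\log^2m)$. As $s\downarrow1/(q-2)$, we have $1+4s\to(q+2)/(q-2)$. We conclude as in Theorem 1. ∎

The hardness extends to the objects an analyst would report.

**Corollary 1.** *In the setting of Theorem 2, the following tasks are NP-hard under Turing reductions:*

*(i) approximating the robust choice probabilities, that is, a subgradient of $W$, within $\epsilon$;*

*(ii) finding an $\epsilon$-optimal $u$ in the inversion program, without its value.*

*Proof.* Use the instances of Theorem 2 and drop the hats. Let $Y$ be the log-sum of the inside goods at $u^\circ$, and let $\mathbf 1$ be the indicator of those goods. Condition (4) gives $\mathbb E_Fe^{\xi_i^2}<\infty$. By (2), $\mathbb E_GY^2\le N^{O(1)}$ throughout the ball. Since $\log(1+e^{Y-t})\le e^{-t/2}+Y^2/(2t)$,

$$0\le W(u^\circ-t\mathbf 1)\le N^{O(1)}/t\qquad(t>0).\tag{12}$$

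(i) By (12), $W(u^\circ)$ is, up to any inverse-polynomial error, the integral of the total inside share over a polynomially long interval of $t$. That share is monotone in $t$ and lies in $[0,1]$. A Riemann sum with polynomially many terms therefore recovers $W(u^\circ)$.

(ii) Put $f(t)=V((1-t,tP))$ for $t\in[0,1]$. This function is concave. It is nonnegative because $W(u)\ge\max_ju_j$. Evaluating the objective at $u^\circ-t^{-1/2}\mathbf 1$ and using (12) gives $f(t)\le N^{O(1)}\sqrt t$. Also $f(0)=0$ by (12).

If $u^t$ is $\delta$-optimal at $t$, then $g_t=-\langle P,u^t\rangle$ satisfies $f(t')\le f(t)+g_t(t'-t)+\delta$. With $h=w/S$ for an integer $S$, summing over a grid gives

$$f(w+h)-f(h)-S\delta\le h\sum_{i=1}^Sg_{ih}\le f(w)+S\delta.$$

Concavity and $w\le1/2$ give $f(w+h)\ge(1-2h)f(w)$. Polynomially large $S$ and $1/\delta$ therefore recover $f(w)=V(p)$ to the accuracy needed in Theorem 2. ∎

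### 3.3 Laplace coefficients

The Laplace law, with density $e^{-|x|}/2$, has $\psi(t)=-\log(1-t^2)$ for $|t|<1$. It is hard for a different reason, namely the singularity of $\psi$ at $t=1$.

**Theorem 3.** *For Laplace coefficients and any fixed rational $\rho>0$, computing $W(u)$ is NP-hard.*

*Proof.* We reduce from deciding whether a graph on $m$ vertices has a clique of size $K$. We may assume that $m$ is large, that $3\le K\le m$, and that there is an edge. Let $A$ be the adjacency matrix. By Motzkin and Straus (1965), if there is no $K$-clique, then $\pi^\top A\pi\le1-1/(K-1)$ for every probability vector $\pi$.

Define $\varphi(x)=\log x+m\log(1+x)/x$, and let $\varphi^*$ be its minimum on $[1,m^3]$. Then $\varphi^*\le\varphi(m)\le3\log m$, so $\varphi\ge\varphi^*$ on $[1,\infty)$. For $x\le1$ we have $\varphi(x)\ge\log x+m/2$, and hence $x(\varphi^*-\varphi(x))\le m^3e^{-m/2}$.

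By grid search, find a multiple $x^*\in[1,m^3]$ of $m^{-5}$ with $\varphi(x^*)\le\varphi^*+m^{-3}$. Put $b=Kx^*$. Every probability vector $\pi$ on the vertices then satisfies

$$\sum_i\pi_i\varphi(b\pi_i)\ge\varphi(x^*)-O(m^{-3}).\tag{13}$$

Set $\theta=bm^6$, $r=2m^7$ and $\delta=m^{-6}$. The alternatives are the ordered pairs $(j,j')$ of adjacent vertices. Each vertex $i$ owns $r$ coefficients. On each of them, alternative $(j,j')$ has the characteristic

$$\theta^{-1}\Big[1-\delta-\tfrac12\delta b\,(1_{j=i}+1_{j'=i})\Big].$$

For a distribution $P$ on alternatives, let $\pi$ be the average of its two marginals, and put $\mathcal E(P)=\operatorname{Ent}(P)+\Psi(\theta Z^\top P)/\theta$. Since $\psi(1-y)=-\log(2y)+O(y)$ and $r/\theta=2m/b$,

$$\mathcal E(P)=\operatorname{Ent}(P)-\frac{2m}b\sum_i\log(1+b\pi_i)-\frac{2m^2}b\log(2\delta)+O(m^{-3}).$$

Jensen's inequality, applied to $\sum P_{jj'}\log(\pi_j\pi_{j'}/P_{jj'})$, gives $\operatorname{Ent}(P)\le2\operatorname{Ent}(\pi)+\log\pi^\top A\pi$. Put $c_0=2\log b-2\varphi(x^*)-(2m^2/b)\log(2\delta)$. Then (13) yields

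$$\mathcal E(P)\le c_0+\log\pi^\top A\pi+O(m^{-3}).\tag{14}$$

Suppose there is no $K$-clique. Expand the $\theta$-th power in $M(0,\theta)$ and group the terms by their empirical distribution. This gives $M(0,\theta)\le(\theta+1)^n\max_Pe^{\theta\mathcal E(P)}$. Since $n\le m^2$, (14) implies

$$\theta^{-1}\log M(0,\theta)\le c_0+\log\Big(1-\frac1{K-1}\Big)+O(m^{-3}).$$

Suppose instead that $P$ is uniform on the ordered pairs of a $K$-clique. Direct substitution gives $\mathcal E(P)=c_0+\log(1-1/K)+O(m^{-3})$. Let $G_1$ be the product tilt of $F$ with parameter $\theta Z^\top P$. By (2),

$$\mathbb E_{G_1}H(u,\xi)\ge\langle P,u\rangle+\mathcal E(P)+D(G_1\|F)/\theta.$$

The divergence $D(G_1\|F)$ is polynomially bounded and is an explicit function of $m$, $K$ and $b$. Let $\rho_0$ be an integer that exceeds it by at most $2$.

Finally, $\log(1-1/K)-\log(1-1/(K-1))\ge m^{-2}$. Take $\eta=m^{-2}/4$, and take $c$ within $m^{-3}$ of $c_0$ plus the average of these two logarithms. The test is high if a $K$-clique exists and low otherwise. Lemma 2 completes the reduction. ∎

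## 4 A matching algorithm

In this section Assumption 1 holds, $\nu$ has tail exponent $q\in(1,\infty]$, and $\tau=\max\{0,1-2/q\}$. By (3), the task is to estimate $M(u,\theta)$ for $\theta=O(R)$. We do so by sampling the terms of its expansion.

### 4.1 A scaling inequality

Write $B(x;h)=\psi(x+h)-\psi(x)-h\psi'(x)$.

**Lemma 3.** *Let $q<\infty$. For all $x,h\in\mathbb R$ and $s\in[0,1]$,*

$$B(x;sh)\le Cs^2\big(1+B(x;h)\big)^\tau B(x;h)\qquad\text{and}\qquad B(x;sh)\le Cs^{\min\{\bar q,2\}}B(x;h).$$

*Proof.* We may assume that $sh\ne0$. Put $L=1+|x|+|h|$. We first show that

$$B(x;h)=h^2\int_0^1(1-t)\psi''(x+th)\,dt\asymp h^2L^{\bar q-2}.\tag{15}$$

If $|h|\le(1+|x|)/2$, then $1+|x+th|\in[L/3,L]$, and (15) follows. Otherwise $|h|\ge L/3$, and $(1+|x+th|)/L$ lies between $|t+x/h|/3$ and $1$. Since $\bar q-2>-1$, integrating the $(\bar q-2)$-th powers of these bounds gives (15) again.

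By (15),

$$\frac{B(x;sh)}{B(x;h)}\le Cs^2\Big(\frac{1+|x|+s|h|}{L}\Big)^{\bar q-2}.$$

If $\bar q\ge2$, the last factor is at most one, which proves both claims. If $\bar q<2$, it is at most $s^{\bar q-2}$, which proves the second claim. It is also bounded by a constant when $|h|\le1+|x|$. When $|h|>1+|x|$, it is at most $(2|h|)^{2-\bar q}$, while (15) gives $B(x;h)\ge c|h|^{\bar q}$. The first claim follows because $(2-\bar q)/\bar q=\tau$. ∎

### 4.2 A sampler with bounded weights

Fix an integer $\ell\ge1$ and $b\in\mathbb R^k$, and put $\Gamma(y)=\Psi(b+\ell y)/\ell$. For a sequence $j_1,\dots,j_\ell$ of alternatives, let $\bar z_t$ be the average of $z_{j_1},\dots,z_{j_t}$, with $\bar z_0=0$. Then

$$M_b:=\mathbb E_F\,e^{\langle b,\xi\rangle+\ell H(u,\xi)}=\sum_{j_1,\dots,j_\ell}\omega(j_1,\dots,j_\ell),\qquad \omega=\exp\Big(\sum_tu_{j_t}+\ell\,\Gamma(\bar z_\ell)\Big).$$

For $t=1,\dots,\ell$, the sampler computes

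$$a_t(j)=\exp\Big(u_j+t\,\Gamma\Big(\bar z_{t-1}+\frac{z_j-\bar z_{t-1}}t\Big)-(t-1)\Gamma(\bar z_{t-1})\Big),\qquad C_t=\sum_ja_t(j),$$

and draws $j_t=j$ with probability $a_t(j)/C_t$. It returns the sequence and the weight $Y=\prod_tC_t$. The product $\prod_ta_t(j_t)$ telescopes to $\omega$. Each sequence therefore has probability $\omega/Y$, and $\mathbb EY=M_b$.

**Lemma 4.** *For all $u$, $Z$ and $b$, every run satisfies $Y\le\Lambda M_b$, where $\log\Lambda=O\big(\ell^\tau\log^{2+\tau}(n\ell)\big)$.*

*Proof.* Define the mean-field value

$$\kappa=\max_P\{\langle P,u\rangle+\operatorname{Ent}(P)+\Gamma(Z^\top P)\}.$$

Apply (2) to the sum defining $M_b$, with the $j_t$ independent and distributed as the maximizing $P$. Convexity of $\Gamma$ gives $M_b\ge e^{\ell\kappa}$.

Fix a step $t$. Let $T$ be the affine function tangent to $\Gamma$ at $\bar z_{t-1}$, and put

$$\pi_j=e^{u_j+T(z_j)-\kappa},\qquad d_j=\Gamma(z_j)-T(z_j)\ge0.$$

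Since $T\le\Gamma$, formula (2) gives $\sum_j\pi_j\le1$. Taking a point mass in the definition of $\kappa$ gives $\pi_je^{d_j}\le1$. Moreover,

$$a_t(j)=e^\kappa\pi_je^{g_j},\qquad g_j=t\,(\Gamma-T)\Big(\bar z_{t-1}+\frac{z_j-\bar z_{t-1}}t\Big).$$

Convexity gives $g_j\le d_j$, so $C_t\le ne^\kappa$ at every step. Hence $Y\le n^\ell M_b$, which settles the case $q=\infty$.

Now let $q<\infty$. The number $\ell d_j$ is a sum of nonnegative terms $B(x_i;h_i)$, one for each coefficient, and $\ell g_j=t\sum_iB(x_i;h_i/t)$. Lemma 3 gives

$$g_j\le\frac{C(1+\ell d_j)^\tau}{t}\,d_j,\qquad\text{and}\qquad g_j\le\frac{d_j}2\ \text{ for }t\ge t_0,$$

where $t_0$ is a constant. Put $d^*=2\log(n\ell)$ and $A=\max\{t_0,\,C(1+\ell d^*)^\tau\}$. Suppose that $t\ge A$. There are two cases.

- If $d_j>d^*$, then $\pi_je^{g_j}\le e^{-d_j/2}\le1/(n\ell)$.
- If $d_j\le d^*$, then $\pi_je^{g_j}\le\pi_j^{1-A/t}$. By Hölder's inequality, these terms sum to at most $n^{A/t}$.

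Therefore $C_t\le e^\kappa n^{A/t}(1+1/\ell)$. For $t<A$ the same bound follows from $C_t\le ne^\kappa$. Multiplying over $t$,

$$Y\le e\,n^{A(1+\log\ell)}e^{\ell\kappa}\le e\,n^{A(1+\log\ell)}M_b.\qquad∎$$

### 4.3 Surplus and demand inversion

**Theorem 4.** *Let Assumption 1 hold, and let $\nu$ have tail exponent $q\in(1,\infty]$. A randomized algorithm computes $W(u)$, $V(p)$ and an $\epsilon$-optimal solution of the inversion program in time*

$$\exp\big(O(R^\tau\log^{2+\tau}N)\big),\qquad\tau=\max\{0,1-2/q\}.$$

*Proof.* We first estimate $M(u,\theta)$ for real $\theta\le2R$. Write $\theta=\ell+s$, with $\ell$ an integer and $0\le s<1$. Put $X_j=e^{u_j+\langle z_j,\xi\rangle}$ and

$$\zeta(\xi)=\Big(\sum_jX_j\Big)^s\Big/\sum_jX_j^s\ \in[1/n,1].$$

For each alternative $j$, run the sampler with $b=sz_j$ to obtain a weight $Y_j$ and an average $\bar z_\ell$. If $\ell=0$, set $Y_j=e^{\Psi(b)}$. Then draw $\xi^j$ from the product tilt of $F$ with parameter $b+\ell\bar z_\ell$.

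The variable $\sum_je^{su_j}Y_j\zeta(\xi^j)$ has mean

$$\mathbb E_F\Big[\zeta\,e^{\ell H}\sum_jX_j^s\Big]=M(u,\theta).$$

By Lemma 4 it lies in $[0,n\Lambda M(u,\theta)]$. By Chernoff's bound, the average of $O(n\Lambda\delta^{-2}\log(1/\delta))$ copies has relative error at most $\delta$ with probability $1-\delta$.

Inverse-polynomial numerical precision suffices for this step. Relative errors $\delta'$ in the $a_t(j)$ change the mean and the upper bound by factors $(1\pm\delta')^\ell$. In addition, $\zeta\ge1/n$, and $\zeta$ is Lipschitz with a polynomial constant.

Next consider the multiplier. The function $\lambda\log M(u,1/\lambda)$ is nonincreasing in $\lambda$, and by Jensen's inequality it is at least $\max_ju_j$. Rounding $\lambda$ up to a multiple of $\epsilon/(2\rho)$ therefore increases $\Phi_\lambda(u)$ by at most $\epsilon/2$, and it ensures $1/\lambda\le2R$. Since $\Phi_\lambda(u)\ge\lambda\rho$ and $\Phi_1(u)\le N^{O(1)}$, only polynomially many multiples matter. Trying all of them computes $W(u)$.

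For the inversion, every $u\in\mathcal U$ satisfies

$$\Phi_\lambda(u)-\langle p,u\rangle\ge\lambda\rho+\sum_jp_j\big(\max_iu_i-u_j\big)\ge\lambda\rho+\|u\|_\infty/N.$$

Comparison with $(u,\lambda)=(0,1)$ confines the search to a box of polynomial size. For each $\lambda$ on the grid, the Hessian of $\Phi_\lambda$ is positive semidefinite with norm at most $1+1/\lambda$. Finite differences thus give its gradient to any inverse-polynomial accuracy. Projected gradient descent finds an $\epsilon/8$-minimizer on the box with polynomially many evaluations, and we keep the best grid point.

The bound $\Lambda$ does not depend on $u$, so the total time is $\Lambda N^{O(1)}$. Since $\ell\le2R\le2N^2$, the theorem follows. ∎

Theorems 1 and 4 give the same exponent $1-2/q$ for every law with tail exponent $q>2$ that satisfies Assumption 1. For bounded laws, letting $q\to\infty$ in Theorem 2 shows that the exponent $1$ is optimal even at a fixed radius. Combining Example 1 with Theorems 2, 3 and 4 gives the following classification.

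**Corollary 2.** *Fix rationals $\rho>0$ and $q\ge1$, and let $\nu$ have density proportional to $\exp(-|x|^q/q)$. Unless NP has bounded-error quasi-polynomial algorithms, the robust surplus is computable in time quasi-polynomial in $N$ if and only if $1<q\le2$.*

For $0<q<1$ the surplus is infinite whenever $Z\ne0$. Moving mass of order $t^{-q}$ to values of order $t$ of a suitable coefficient stays in the ball and gains order $t^{1-q}$.

## 5 Final remarks

Convexity alone does not make the robust random coefficient logit tractable. Normal and uniform coefficients are equally easy to simulate in the nominal model. At any fixed positive radius, the first gives a quasi-polynomial problem and the second an NP-hard one.

Our lower bounds are worst-case statements in which the number of coefficients grows. They do not apply to specifications with a fixed number of coefficients, and they concern the Kullback-Leibler divergence only.

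Three gaps remain in the results above. For a fixed radius and $2<q<\infty$, we locate the exponent of $1/\epsilon$ only between $(q-2)/(q+2)$ and $1-2/q$. For Laplace coefficients, we treat the surplus alone and give no exponent. For $1<q\le2$, we do not claim that $N^{O(\log N)}$ is the best quasi-polynomial bound.
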